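# Partial Marginalization Is Polynomially Optimal in Bayesian Networks with at Least Four States per Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a discrete Bayesian network with a set $S$ of hidden nodes. We ask how small a network can be if it must reproduce the marginal distribution of the other nodes. Removing all of $S$ can enlarge the network exponentially, so we allow hidden nodes in the answer. The dimension $d$ of the marginal model is a lower bound on the number of parameters, whatever hidden variables are used. We prove that removing a well-chosen subset of $S$ comes close to this bound on every graph. If hidden variables have at least four states and observed variables at least three, a polynomial-time algorithm finds a network structure with at most $d^{144}$ parameters, however large $G$ is. For every $\varepsilon>0$, the bound improves to $d^{1+\varepsilon}$ once all variables have at least $r_0(\varepsilon)$ states. Some condition on the states is needed: no polynomial bound holds for binary variables, and no fixed number of states gives exponent $1$.

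## 1 Introduction

A Bayesian network stores a joint distribution as one conditional probability table per node of a directed acyclic graph (DAG). Often only some of its variables are of interest. Abstraction seeks a smaller network with the same distribution on those variables, and its basic operation is node removal (Shachter, 1986; Yet & Marsh, 2014).

Yang & Mishra (2025) find the network with the fewest edges that remains after an entire set $S$ is removed. Even this network can be much larger than the original. If one hidden node has $k$ observed children, removing it turns $k+1$ small tables into a table of size exponential in $k$. To obtain a small network, we should keep some hidden nodes.

Once hidden nodes are allowed, there is no obvious reason to use the original ones. New hidden variables, connected in a different way, might give a far smaller network. The general obstacle is dimension. As the tables of $G$ vary, the marginal distribution sweeps out a set of some dimension $d$, and a network representing this set needs at least $d$ parameters. How close to $d$ can node removal get?

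We give the following answers.

1. If hidden nodes have at least four states and observed nodes at least three, node removal reaches $d^{144}$ parameters (Theorem 4.2).
2. If all nodes have at least $r_0(\varepsilon)$ states, it reaches $d^{1+\varepsilon}$ parameters (Theorem 4.3).
3. If all nodes have $r\ge3$ states, no exponent below $\log r/\log(r-1)$ is possible. For $r=2$, no exponent is possible (Theorem 5.1).

The first two results place no restriction on the size, degree or depth of the graph, and the nodes to remove are found in polynomial time. Under their assumptions, no redesign of the hidden variables improves on node removal by more than the stated power. They also give deterministic polynomial-time estimates of $d$, which is the rank of a Jacobian with exponentially many rows.

## 2 Background

### 2.1 Definitions

Let $G=(V,E)$ be a DAG. The nodes in $S$ are *hidden*, and those in $O=V\setminus S\neq\emptyset$ are *observed*. Node $v$ has $r_v$ states, and $r(X)=\prod_{v\in X}r_v$. The *family* of $v$ is $Fa(v)=Pa(v)\cup\{v\}$. The *moral graph* joins any two nodes that share a family. The number of parameters of $G$ is
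$$\operatorname{size}(G)=\sum_{v}(r_v-1)\,r(Pa(v)).$$

Now take an undirected graph in which some vertices are observed. We write $N(A)$ for the neighbors of $A$ outside $A$, and $N[A]=A\cup N(A)$. A set $Z$ *shields* $X$ if every path from $X$ to an observed vertex meets $Z$, possibly at an endpoint.

The *rank* $\rho(X)$ is the largest number of vertex-disjoint paths from $X$ to observed vertices. By Menger's theorem it is also the smallest size of a shield for $X$, and a smallest shield is found by maximum flow. We call $X$ *linked* if $\rho(X)=|X|$. We use two facts.

- The linked sets are the independent sets of a matroid (Mason, 1972). Hence, if $B$ is a maximal linked subset of each of several sets, their union has rank $|B|$.
- If $A$ has no observed vertex, there are $\rho(N[A])$ disjoint paths from $N(A)$ to observed vertices that avoid $A$. To obtain them, start each path at its last vertex in $N[A]$.

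### 2.2 Marginalization

Let $R\subseteq S$. A *marginalization of $R$* is a DAG $G'$ on $V\setminus R$ with two properties. The marginal on $V\setminus R$ of every distribution that factorizes over $G$ factorizes over $G'$, and $G'$ is consistent with a topological order of $G$. Since faithful distributions exist (Meek, 1995), such a $G'$ encodes no independence absent from $G$. It also contradicts no ancestral relationship. These are the validity requirements of Yang & Mishra (2025).

The tables of $G$ determine the distribution of $O$ through a polynomial map. Its image is the *marginal model*. The dimension $d$ of this model is the maximum rank of the Jacobian of the map (Geiger et al., 1996).

**Proposition 2.1.** *For almost every choice of tables for $G$, every finite discrete Bayesian network with the same marginal on $O$ has size at least $d$. In particular, every marginalization has size at least $d$.*

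*Proof.* The marginal model of a network of size less than $d$ has Zariski closure of dimension less than $d$. So some polynomial vanishes on it but not on the marginal model of $G$. The tables of $G$ on which this polynomial vanishes form a null set. There are countably many network structures. $\square$

## 3 Related work

### 3.1 Abstraction within Bayesian networks

Shachter (1986) removes nodes by arc reversal, and Yet & Marsh (2014) use this operation for abstraction. Yang & Mishra (2025) optimize the number of edges for a prescribed set of removed nodes. Heng et al. (2026) reduce a network to a subnetwork containing the variables of interest. Our benchmark is stronger, since competing networks may have arbitrary hidden variables.

### 3.2 Dimensions of hidden-variable models

Geiger et al. (1996) introduced $d$ as the effective dimension. Kočka & Zhang (2002) and Zhang & Kočka (2004) study it for latent class models and latent trees. Montúfar & Morton (2017) treat Kronecker product models, including restricted Boltzmann machines. Evans (2018) determines it for all DAGs when the hidden state spaces are unrestricted.

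For tensor networks, Bernardi et al. (2021) give an upper bound on dimension that is sharp when the observed spaces are large. They describe general lower bounds as a challenging problem. Cui et al. (2016) and Hastings (2016) compare cuts with the rank of a single flattening. To our knowledge, no earlier result determines $d$ up to a fixed power on arbitrary graphs with bounded state spaces.

Several of our tools are borrowed. The connection between Gaussian minors and disjoint paths appears in Sullivant et al. (2010). Working in characteristic two to remove signs from sums over matchings is a standard device; see Björklund (2014). We count leading monomials as in algebraic shifting (Kalai, 2002), and one step adapts the proof of Shearer's inequality (Chung et al., 1986). The uncrossing of cuts is also standard.

## 4 Near-optimal marginalization in Bayesian networks

The algorithm groups together families that lie behind a common small shield, and removes the interior of each group. It first deletes all hidden nodes without observed descendants, which does not change the marginal model. We assume from now on that this has been done.

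To handle different numbers of states, we divide nodes into *digits*. We use two settings of the constants.

| Setting | Prime $p$ | Levels $L$ | Values of a hidden / observed digit | Assumption | $Q$ |
|---|---|---|---|---|---|
| A | $2$ | $1$ | $3$ / $2$ | $r_v\ge4$ on $S$, $r_v\ge3$ on $O$ | $9$ |
| B | large | $3/\delta$ | $2^Lp$ / $2^Lp$ | $r_v>(2^Lp)^{1/\delta}$ | $p^{1+3\delta}$ |

In Setting B, $1/\delta\ge20$ is an integer. The prime $p$ is sufficiently large in terms of $\delta$ alone; in particular, $2^L\le p^\delta$.

A node $v$ whose digits have $q$ values receives $b_v=\lfloor\log_q(r_v-1)\rfloor$ digits, leaving at least one state unused. Since $r_v\le q^{b_v+1}$, both settings give $r_v\le Q^{b_v}$.

In the *digit graph* $\Gamma$, two digits are adjacent if their nodes are equal or adjacent in the moral graph. The digits of a family form a *scope*. For a set $Z$ of digits, let $Z^\circ$ be the set of nodes all of whose digits lie in $Z$. Then $r(Z^\circ)\le Q^{|Z|}$.

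A *cover* of a collection of scopes is a list of digit sets $Z$ such that each scope is shielded by one of them. Its *cost* is $\sum_Z r(Z^\circ)$. Algorithm 2 gives each scope a *key*, and scopes with the same key have a cheap cover.

---

**Algorithm 1** Partial marginalization

1. For $h=1,\dots,160|\Gamma|$, skipping $h$ if some scope has rank at least $Lh$:
   - For each level $i=1,\dots,L$, run Algorithm 2 with threshold $s_i=ih$.
   - Group the scopes of rank less than $s_i$ into *level-$i$ classes* according to their keys at levels $i,\dots,L$. The classes form a forest under inclusion.
   - Give each level-$i$ class the cover of Lemma A.1 for its level-$i$ key.
   - By dynamic programming on the forest, choose classes of least total cost that together contain all scopes.
2. Convert the cheapest cover found into a network by Theorem 4.1.

---

**Algorithm 2** Keys for a threshold $s$

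1. Call a connected set $A$ of hidden digits *heavy* if $\rho(N[A])\ge s$, and *light* otherwise. A heavy single digit is a *hub*. The components left after deleting all hubs and observed digits are *regions*.
2. In each heavy region, root a spanning tree. While the remaining tree is heavy, take a deepest vertex whose remaining subtree is heavy, and cut that subtree off as a *site*. Add any final remainder to the last site.
3. For each light region $C$, fix a maximal linked subset $B_C$ of $N(C)$.
4. Give each scope $F$ with $\rho(F)<s$ a key:
   - *Type 1.* If $F$ meets a heavy region, the key is one site that $F$ meets.
   - *Type 2.* If $F$ meets a light region $C$, the key is $B_C$.
   - *Type 3.* Otherwise, the key is a maximal linked subset of $F$.

---

A scope is a clique, so it meets at most one region. Keys of types 2 and 3 consist of hubs and observed digits.

### 4.1 Proof of correctness

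**Theorem 4.1.** *From a cover of all scopes with cost $c$, one can compute in polynomial time a set $R\subseteq S$ and a marginalization of $R$ of size at most $c$. In either setting, Algorithm 1 therefore returns a marginalization in polynomial time.*

**Proof Sketch.** Each shield defines a group of families. We make the groups disjoint without increasing the number of joint states of their boundaries. After its interior is summed out, a group is represented by tables on its boundary. Appendix A.1 gives the details. $\square$

### 4.2 Proof of near-optimality

**Theorem 4.2.** *Suppose hidden nodes have at least four states and observed nodes at least three. In Setting A, the output $G'$ of Algorithm 1 satisfies*
$$d\le\operatorname{size}(G')\le d^{144}.$$

**Theorem 4.3.** *For every $\varepsilon>0$ there are an integer $r_0$ and constants for Setting B with the following property. Whenever all nodes have at least $r_0$ states, the output $G'$ of Algorithm 1 satisfies*
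$$d\le\operatorname{size}(G')\le d^{1+\varepsilon}.$$

**Proof Sketch.** We show that an expensive cover forces a Jacobian of large rank. The unused state of each node acts as an absorbing failure state, which frees the other table entries from normalization. The Jacobian then has integer polynomial entries, so we may bound its rank from below in characteristic $p$.

There we replace the values of a digit by a variable $\eta$ with $\eta^p=0$, together with on/off states. A formal Gaussian integral turns the hidden variables into linear forms in the observed ones. These forms are independent on all linked sets simultaneously, although the number of states is fixed.

Varying a table switches on the sites and hubs in its key. Each of them multiplies the resulting tangent vector by a polynomial in many independent forms. A count of leading monomials shows that many different keys give many independent vectors. The full proofs are in Appendices A.2 and A.3. $\square$

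## 5 Lower bounds for node removal

**Theorem 5.1.** *For all $r,k\ge2$ there is a network with $r$ states per node such that $d\le k^2(r-1)^k$, while every marginalization of every $R\subseteq S$ has size at least $r^{k-1}$.*

The proof is in Appendix A.4. For $r=2$ the gap is $k^2$ against $2^{k-1}$, so Theorem 4.2 cannot extend to binary networks. For $r\ge3$, letting $k$ grow excludes every exponent below $\log r/\log(r-1)$. Thus $r_0$ must grow as $\varepsilon\to0$.

### 5.1 Limitations and future work

We have not settled the case of hidden variables with three states. The exponent $144$ and the threshold $r_0$ have not been optimized. Algorithm 1 computes the structure of the smaller network; filling in its tables still requires inference in $G$.

## 6 Conclusion

When hidden variables have at least four states and observed variables at least three, small cuts in the moral graph determine the dimension of a marginal model up to a fixed power. Node removal exploits these cuts, so it is within that power of every other network representation. The power tends to one as the minimum number of states grows.

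## A Appendix

**Lemma A.1.** *In Algorithm 2, the scopes with a given key have a cover by at most $s+1$ sets, each of size less than $s$. It can be found in polynomial time.*

*Proof.* Suppose the key is a linked set $B$. It is a maximal linked subset of each type 3 scope with this key. It is also a maximal linked subset of $N[C]$ for each light region with $B_C=B$, and a scope meeting $C$ lies in $N[C]$. The union of these sets has rank $|B|<s$, so one shield suffices.

Suppose the key is a site. The site consists of a vertex $z$, light child subtrees $A_1,A_2,\dots$, and possibly a light remainder. Each scope meeting the site lies in the closed neighborhood of one of these parts.

Since $z$ is not a hub, some $Z$ with $|Z|<s$ shields $N[z]$. If $A_i$ avoids $Z$, then $Z$ also shields $N[A_i]$, because a path from $N[A_i]$ avoiding $Z$ could be extended through $A_i$ to start in $N[z]$. At most $s-1$ subtrees meet $Z$. Give each of them, and the remainder, its own shield. $\square$

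Let $K$ be an algebraically closed field of characteristic $p$ and infinite transcendence degree. Let $q_u$ be the number of values of digit $u$.

**Lemma A.2.** *For each digit let $\mathcal A_u=K[x]/(f_u)$, where $f_u$ is monic of degree $q_u$. Choose a linear functional on $\mathcal A_u$ for each hidden digit, and let $\Sigma$ apply all these functionals to $\bigotimes_u\mathcal A_u$. Call an element local if it involves only the digits of one scope. If $\Phi$ is a product of local elements, then the vectors $\Sigma(\Phi w)$, for local $w$, span a space of dimension at most $d$.*

*Proof.* Identify the joint values of the digits of $v$ with some of its states, called *ordinary*. Let $\bot$ be another state. For arbitrary tables $\phi_v$ on the ordinary states of $Fa(v)$, define
$$\Psi(\phi)(x_O)=\sum_{x_S}\prod_v\phi_v(x_{Fa(v)}),$$
where all states are ordinary.

Small positive real tables define a Bayesian network on $G$ as follows. If all parents of $v$ are ordinary, $v$ takes ordinary states with probabilities $\phi_v$, and takes $\bot$ with the remaining probability. Otherwise $v=\bot$. Every hidden node has an observed descendant, so the probability of an ordinary $x_O$ is exactly $\Psi(\phi)(x_O)$.

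Hence the Jacobian of $\Psi$ has rank at most $d$ on a real open set. Its minors of order $d+1$ are integer polynomials, so they vanish identically, and therefore also over $K$.

Suppose every $f_u$ has distinct roots. Then $\mathcal A_u$ is the algebra of functions on $q_u$ points, and each functional is a weighted sum. Absorb the weights and the factors of $\Phi$ into tables $\phi_v$. If $w$ involves only the scope of $v$, then $\Sigma(\Phi w)$ is the derivative of $\Psi$ in the direction $\phi_vw$ of the table $\phi_v$. This proves the lemma in that case.

In general, fix the coordinates of the functionals, of the factors of $\Phi$, and of the elements $w$ in the monomial bases. The coordinates of $\Sigma(\Phi w)$ are then polynomials in the coefficients of the $f_u$. Polynomials with distinct roots are Zariski dense, so the rank bound holds for all $f_u$. $\square$

We now fix some notation. Let
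$$\Lambda=K[\eta_u:u\in\Gamma]/(\eta_u^p:u\in\Gamma),\qquad \eta_A=\prod_{u\in A}\eta_u,$$
and let $\Lambda_O$ be the subalgebra generated by the observed variables. The map $\int:\Lambda\to\Lambda_O$ extracts the coefficient of $\prod_{u\text{ hidden}}\eta_u^{p-1}$. Every linear form has $p$th power zero, so linear substitutions define algebra homomorphisms.

Each observed digit $o$ has a *marker* $\mu_{i,o}$ for each level $i$. In Setting A, $\mu_{1,o}=\eta_o$. In Setting B, the markers are new variables with $\mu_{i,o}^2=\mu_{i,o}$, which $\int$ treats as constants. An element is *split over $X$* if it is a product of univariate polynomials in the variables and markers of digits in $X$.

**Lemma A.3.** *Let $W\in\Lambda$ be a product of local elements. For each level $i$, choose arcs between adjacent hidden digits. For each hidden digit $u$, choose $g_{i,u}$ split over $N(u)$.*

*A probe consists of a scope $F$, an element $w$ split over $F$, and, for each level, a set of hidden digits of $F$ called seeds. Let $A_i$ be the set reachable from the level-$i$ seeds along level-$i$ arcs, and put*
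$$f=w\prod_i\prod_{u\in A_i}g_{i,u}.$$
*The value of the probe is $\int W\eta_{A_1}f$ in Setting A and $\int Wf$ in Setting B. The values of all probes span a space of dimension at most $d$.*

*Proof.* We first choose the algebras in Lemma A.2.

In Setting B, adjoin $L$ idempotent variables to each $K[\eta_u]/(\eta_u^p)$. For an observed digit these are its markers, and for a hidden digit we call them $\sigma_{i,u}$. The functional takes the coefficient of $\eta_u^{p-1}$ and sums over the $2^L$ values of the idempotents.

In Setting A, an observed digit has the algebra $K[\eta]/(\eta^2)$. A hidden digit has $K[\eta]/(\eta^2)\times K$, with $\eta_u=(\eta,0)$ and $\sigma_{1,u}=(0,1)$. Its functional sends $(a+b\eta,c)$ to $b+c$. The branch $\sigma_{1,u}=1$ evaluates a polynomial at $\eta_u=0$. This is the same as multiplying it by $\eta_u$ and taking the coefficient of $\eta_u$.

By the Chinese remainder theorem, all these algebras have the form required by Lemma A.2. For $\tau\in K$, put
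$$\Phi=W\prod_i\Big[\prod_{u\text{ hidden}}(1-\sigma_{i,u}+\tau\sigma_{i,u}g_{i,u})\prod_{u\to v\text{ at level }i}(1-\sigma_{i,u}+\sigma_{i,u}\sigma_{i,v})\Big].$$
This is a product of local elements, since every idempotent $\sigma$ satisfies
$$1-\sigma+\sigma ab=(1-\sigma+\sigma a)(1-\sigma+\sigma b).$$

Multiply $\Phi$ by $w$ and by the idempotents of the seeds, and apply $\Sigma$. The result is a sum over tuples $(A'_i)$ of sets of hidden digits that contain the seeds and are closed under the arcs. Each term carries the factor $\tau^{\sum_i|A'_i|}$. The unique lowest term comes from $(A_i)$, and its coefficient is the value of the probe.

Divide each vector by this lowest power of $\tau$. The rank is at most $d$ for all $\tau\ne0$, and hence also at $\tau=0$. $\square$

**Wiring the keys.** We apply Lemma A.3 to the output of Algorithm 2 at level $i$ as follows.

- Put arcs in both directions on the edges inside each site and each light region. Add one arc from each light region $C$ to each hub in $B_C$.
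- For each hub or site $c$, choose $g_c$ split over $N(c)$, and distribute its factors among the $g_{i,u}$ with $u\in c$.
- For each light region $C$, distribute in the same way the product of the level-$i$ markers of the observed digits in $B_C$.

For a scope of type 1 or 2, the seed is one of its digits in the relevant site or region. For type 3, the seeds are the hubs in its key, and the markers of its key go into $w$. In every case, level $i$ contributes to $f$ the factor
$$\prod_{\text{hubs and sites }c\text{ in the key}}g_c\prod_{\text{observed }o\text{ in the key}}\mu_{i,o}.\tag{1}$$

**The Gaussian weight.** Let $\Omega$ be a symmetric matrix indexed by digits. Its entries on the diagonal and on edges are algebraically independent over $\mathbb F_p$, and its other entries are zero. With $\exp(y)=\sum_{i<p}y^i/i!$, define
$$W=\prod_{u\text{ hidden}}W_u\prod_{\text{edges }uv}\exp(\Omega_{uv}\eta_u\eta_v).$$
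For odd $p$, take $W_u=\exp(\Omega_{uu}\eta_u^2/2)$ and $a_u=0$. For $p=2$, take $W_u=1+a_u\eta_u$, where $a_u^2=\Omega_{uu}$.

Use subscripts $S$ and $O$ for the hidden and observed blocks. Define linear forms $\ell_u\in\Lambda_O$ by
$$\ell_O=\eta_O,\qquad\ell_S=-\Omega_{SS}^{-1}\Omega_{SO}\eta_O.$$
This construction and the next lemma apply to any graph, including subgraphs of $\Gamma$.

**Lemma A.4.** *(i) $\int W$ is invertible in $\Lambda_O$.*

*(ii) If $X$ is linked, the forms $\ell_u$, $u\in X$, are linearly independent.*

*(iii) Let $f_1,\dots,f_n\in\Lambda$. For all but finitely many $z\in K$, the rank of the vectors $\int Wf_i(z\eta)$ is at least the rank of the vectors $f_i(\ell)$.*

*Proof.* (i) The constant term is a polynomial in the parameters. It is nonzero when the off-diagonal entries are set to zero, so it is nonzero. An element of $\Lambda_O$ with nonzero constant term is invertible.

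(ii) Take disjoint paths from $X$, each stopped at its first observed vertex. Specialize $\Omega$ to the Laplacian of their union, with diagonal entry $1$ at all other vertices. Then $\det\Omega_{SS}=1$, and for $u\in X$ the form $\ell_u$ is the variable at the end of its path. So a maximal minor of the coefficient matrix of these forms is a nonzero rational function of $\Omega$.

(iii) For hidden $u$, the derivative $\partial_u$ is a well-defined derivation of $\Lambda$, and $\int\partial_uf=0$ for every $f$. Put $y_u=\sum_v\Omega_{uv}\eta_v$. Differentiating each factor of $W$, and using $\eta_v^p=0$, gives $\partial_uW=(a_u+y_u)W$. Write $\langle f\rangle=(\int W)^{-1}\int Wf$. Then
$$\langle y_uf\rangle=-\langle a_uf+\partial_uf\rangle.\tag{2}$$

We claim that if $f$ is homogeneous of degree $a$, then $\langle f\rangle-f(\ell)$ has degree less than $a$. We use induction on monomials $\eta_uf'$. An observed variable factors out of $\langle\cdot\rangle$. For a hidden variable, substitute
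$$\eta_u=\ell_u+\sum_v(\Omega_{SS}^{-1})_{uv}y_v$$
and apply (2). This proves the claim.

For arbitrary $f$, the degree-$a$ part of $\langle f(z\eta)\rangle$ is therefore $z^a$ times the degree-$a$ part of $f(\ell)$, plus higher powers of $z$. Divide the degree-$a$ coordinates by $z^a$. The resulting matrix is polynomial in $z$, and at $z=0$ it is the matrix of the $f_i(\ell)$. $\square$

If $X$ is a linked subset of a scope, the $p^{|X|}$ monomials on $X$ give probes with no seeds. Their values are independent by Lemma A.4. Thus
$$\rho(F)\le\log_pd\quad\text{for every scope }F.\tag{3}$$

The next lemma is the main counting step. Consider a finite ordered list of objects called *switches*. Switch $c$ has independent linear forms $x_{c,1},\dots,x_{c,\rho_c}$ in $\Lambda_O$. Let $g_c$ be a product of univariate polynomials, one in each of these forms.

Let $\mathcal B$ consist of $n$ distinct sets, each containing at most $J$ switches. Attach to $B\in\mathcal B$ the vector $w_B\prod_{c\in B}g_c$, where $w_B\in\Lambda_O$ is nonzero and homogeneous.

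**Lemma A.5.** *The following bounds hold for generic coefficients of the univariate polynomials.*

*(a) Let $p=2$. Suppose that every $w_B$ has degree at most $j$ and that every $\rho_c\ge4(j+\log_2n)$. Then the vectors have rank at least $5^{-J}n^{1/2}$.*

*(b) Let $p$ be sufficiently large in terms of $\delta$, and put*
$$\beta=p^{1-4\delta},\qquad\kappa=6^{1/\delta},\qquad\gamma=\delta/(2\kappa).$$
*Suppose every $w_B=1$. Suppose also that, whenever $c\in B\in\mathcal B$, at most $\beta^{\rho_c}$ members of $\mathcal B$ agree with $B$ on all switches before $c$. Then the vectors have rank at least $\gamma^Jn^{1-\delta}$.*

*Proof.* In case (a), put $\theta=1/2$, $\gamma=1/5$ and $a(n)=j+\log_2n$. In case (b), put $\theta=\delta$, $M=\lceil p^{1-\delta}\rceil$ and $a(n)=M\log_\kappa n$. We prove that the rank is at least $\gamma^Jn^{1-\theta}$ even after all terms of degree greater than $a(n)$ are discarded.

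We use induction on the number of switches. With no switches, $n\le1$ and the claim is clear. Otherwise let $c$ be the first switch. We may assume that it lies in $n_1\ge1$ sets. Put $n_0=n-n_1$, $\xi=n/n_1$ and $\rho=\rho_c$.

The sets avoiding $c$ satisfy the hypotheses. So do the sets containing $c$, after $c$ is deleted from them. Choose the coefficients of all other switches so that the inductive bounds hold for both collections. Let $U_0$ and $U_1$ be the respective spans.

Extend the forms of $c$ to a basis of the linear forms. Order the monomials in this basis by degree and then lexicographically, and identify them with their exponent vectors. The rank of a subspace after truncation at degree $a$ is the number of monomials of degree at most $a$ that are the least monomial of one of its elements.

Let $I_0$ be this set of monomials for $U_0$ at degree $a(n)$. Let $I_1$ be the set for $U_1$ at degree $a(n_1)$. By induction,
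$$|I_0|\ge\gamma^Jn_0^{1-\theta},\qquad|I_1|\ge\gamma^{J-1}n_1^{1-\theta}.$$
We are done unless $|I_0|<\gamma^Jn^{1-\theta}$, so we may assume
$$|I_0|\le\gamma\xi^{1-\theta}|I_1|\quad\text{and}\quad|I_0|\le\gamma n.\tag{4}$$

If $y$ is the least monomial of $f$ and $g$ is a monomial with $gy\ne0$, then $gy$ is the least monomial of $gf$. It therefore suffices to find a monomial $g$ in the forms of $c$, of degree at most $a(n)-a(n_1)$, such that
$$\#\{y\in I_1:gy\ne0,\ gy\notin I_0\}\ge\gamma\xi^{-\theta}|I_1|.\tag{5}$$
Indeed, the specialization $g_c=g$ then has truncated rank at least
$$\gamma^J(n_0^{1-\theta}+n_1n^{-\theta})\ge\gamma^Jn^{1-\theta},$$
and the generic rank is no smaller.

**Case (a).** Let $g$ be the product of a uniformly random set of $m=\lfloor\log_2\xi\rfloor$ forms of $c$. For $y\in I_1$ we have $\deg y+m\le\rho/4$, so $gy\ne0$ with probability at least $(3/4)^m$. A member of $I_0$ has degree at most $\rho/4$, so it is divisible by $g$ with probability at most $4^{-m}$. By (4), the expected count in (5) is at least
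$$(3/4)^m|I_1|-4^{-m}|I_0|\ge(\xi^{-1/2}-4\gamma\xi^{-3/2})|I_1|\ge\gamma\xi^{-1/2}|I_1|.$$

**Case (b).** Since $c$ is first, the hypothesis gives $n\le\beta^\rho$. Put
$$m^*=\rho-\lfloor\delta\rho\rfloor,\qquad m=\min(m^*,\lfloor\log_\kappa\xi\rfloor).$$
Choose a uniform $m$-subset $T$ of the first $\rho$ coordinates. Give $g$ independent uniform exponents in $\{1,\dots,M\}$ on $T$, and exponent zero elsewhere. Its degree is at most $Mm\le a(n)-a(n_1)$.

Fix $y\in I_1$, and call a coordinate $i\le\rho$ *low* if $y_i+M<p$. We have $\deg y\le M\rho\log_\kappa\beta$. For large $p$ this is at most $\delta\rho(p-M)$, so at least $m^*$ coordinates are low. Thus $T$ consists of low coordinates with probability at least $\binom{m^*}{m}/\binom{\rho}{m}\ge6^{-m}$.

Let $\pi_i(y)$ be the probability that a uniform element of $I_1$ agrees with $y$ in coordinate $i$, given that it agrees in all earlier coordinates. Then $\prod_i\pi_i(y)=1/|I_1|\ge\beta^{-\rho}$. Call $y$ *good for $T$* if all coordinates in $T$ are low and
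$$\prod_{i\in T}\pi_i(y)\ge p^{-(1-2\delta)m}.$$
Given that $T$ is low, the expectation of $\sum_{i\in T}\log_p(1/\pi_i(y))$ is at most
$$\frac{1-4\delta}{1-\delta}\,m\le(1-\delta)(1-2\delta)m.$$
By Markov's inequality, $y$ is good with probability at least $\delta6^{-m}$. This also holds when $m=0$. If $y$ is good, then $gy\ne0$.

Now fix $T$ and $y'\in I_0$. The products $\prod_{i\in T}\pi_i(y)$, over the $y\in I_1$ that agree with $y'$ outside $T$, sum to at most one. They are the probabilities of distinct outcomes when the coordinates in $T$ are sampled in order and the others are held fixed. So at most $\min(p^{(1-2\delta)m},|I_1|)$ of these $y$ are good. Each satisfies $gy=y'$ with probability at most $M^{-m}$.

The expected number of good $y$ with $gy\in I_0$ is therefore at most
$$|I_0|\min(p^{(1-2\delta)m},|I_1|)\,M^{-m}.\tag{6}$$
We bound this using (4).

- If $m=\lfloor\log_\kappa\xi\rfloor$, then $|I_0|\le\gamma\kappa^{m+1}|I_1|$. So (6) is at most $\gamma\kappa(\kappa p^{-\delta})^m|I_1|$.
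- If $m=m^*$, then $|I_0|\le\gamma\beta^\rho\le\gamma p^{(1-2\delta)m}$. So (6) is at most $\gamma p^{-\delta m}|I_1|$.

When $p^\delta\ge6\kappa$, both bounds are at most $(\delta/2)6^{-m}|I_1|$. The expected count in (5) is thus at least $(\delta/2)6^{-m}|I_1|\ge\gamma\xi^{-\delta}|I_1|$. $\square$

### A.1 Proof of Theorem 4.1

If $Z$ shields a scope, then $Z^\circ$ shields its family in the moral graph. Indeed, a path avoiding $Z^\circ$ lifts to a path avoiding $Z$.

For $A\subseteq V$, let $\partial A$ consist of the nodes that lie in a family of a node of $A$, and that are also observed or lie in a family of a node outside $A$. For each $Z$ in the cover, let $A_Z$ be the set of nodes whose families are shielded by $Z^\circ$. These sets cover $V$.

We claim that $\partial A_Z\subseteq Z^\circ$. Suppose $u\notin Z^\circ$ lies in a shielded family. Then $u$ is hidden. Every family containing $u$ is a clique, so it is shielded too. Hence $u\notin\partial A_Z$.

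For each node $u$, form the hyperedge $\{v:u\in Fa(v)\}$ with weight $\log r_u$, adding an extra vertex $*$ if $u$ is observed. Then $\log r(\partial A)$ is the total weight of the hyperedges cut by $A$. Checking each hyperedge gives
$$r(\partial(A\setminus A'))\,r(\partial(A'\setminus A))\le r(\partial A)\,r(\partial A').$$
So, in any pair of sets, one can be replaced by its difference with the other without increasing its value of $r(\partial\,\cdot)$. One pass over all pairs produces a partition $(A_i)$ of $V$ with $\sum_ir(\partial A_i)\le c$.

Let $R$ consist of the nodes in no $\partial A_i$. Each such node is hidden, and all families containing it belong to its own part. Each retained node in a family of $A_i$ lies in $\partial A_i$. The marginal on $V\setminus R$ is therefore $\prod_i\psi_i(x_{\partial A_i})$, where
$$\psi_i=\sum_{x_{A_i\cap R}}\prod_{v\in A_i}P(x_v\mid x_{Pa(v)}).$$

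Fix a topological order of $G$. Define $G'$ by giving each $v\in A_i\setminus R$ all earlier nodes of $\partial A_i$ as parents.

The function $\psi_i$ is the law of $A_i\setminus R$ when $A_i$ is sampled in order with $\partial A_i\setminus A_i$ held fixed. The law of an initial segment depends only on fixed values that precede its last node. The chain rule therefore writes $\psi_i$ as a product of tables of $G'$. Their parameter counts are terms of a telescoping sum equal to $r(\partial A_i)-1$. Hence $\operatorname{size}(G')\le c$.

Finally, $\Gamma$ has polynomially many digits, and the remaining steps of Algorithm 1 use polynomially many maximum-flow computations. $\square$

### A.2 Proof of Theorem 4.2

The lower bound is Proposition 2.1. An observed node can have any distribution, so $d\ge2$. Put $j=\lfloor\log_2d\rfloor\ge1$ and $s=32j+8\le40j$. Since $d\le9^{|\Gamma|}$, Algorithm 1 tries $h=s$. By (3), every scope has rank at most $j$ and so has a key. We count the keys.

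**Step 1: at most $d$ disjoint connected hidden sets $A$ have $\rho(N[A])>j$.** Suppose there are $d+1$ such sets. For each, choose $X_A\subseteq N(A)$ of size $j+1$ that is linked in $\Gamma-A$.

Multiplying the Gaussian weight $W$ by $\eta_A$ turns its integral into the Gaussian integral of $\Gamma-A$. By Lemma A.4, the $2^{j+1}>d$ vectors $\int W\eta_A\eta_Y$, for $Y\subseteq X_A$, are independent. We can therefore greedily choose one such vector for each $A$ so that the chosen vectors are independent.

These vectors are values of probes in one common wiring. Put arcs both ways inside each $A$, distribute its chosen $\eta_Y$ over $A$, and seed one digit of $A$. This contradicts Lemma A.3.

In particular, the hubs, the sites, and the light regions with $|B_C|>j$ number at most $d$ in total.

**Step 2: reserving paths.** For each hub $v$, fix $s$ disjoint paths in $\Gamma-v$ from $N(v)$, each stopped at its first observed digit. Let $X_v$ be their starting points. Together these paths contain each hub at most once, so they meet at most $s+d$ regions.

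Call a light region *spare* if $|B_C|\le j$ and it meets none of the paths fixed for any hub. Call a key *remaining* if it comes from a spare region or from a scope of type 3. At most $d+d(s+d)$ keys are not remaining. Every remaining key has size at most $j$.

Let $\Gamma'$ be obtained by deleting all edges incident to spare regions. From now on, $W$ and $\ell$ are those of $\Gamma'$, while probes are still wired in $\Gamma$. The digits of a spare region $C$ are isolated in $\Gamma'$. So inserting $\eta_C$ into the integrals below only multiplies them by a nonzero scalar.

Each $X_v$ is linked in $\Gamma'$. So is every set $B$ of at most $j$ hubs. To see this, note that a set of fewer than $|B|$ digits misses some $v\in B$ and one of its $s$ paths, so it does not shield $B$.

**Step 3: the remaining keys have at most $d$ different observed parts.** Use the wiring of the keys, but omit the arcs into hubs and the seeds at hubs. A key with observed part $Y$ gives a nonzero multiple of $\eta_Y\int W$. These vectors are independent for distinct $Y$, so Lemma A.3 gives the claim.

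**Step 4: they have fewer than $n=2^{7j+2}$ different hub parts.** Suppose there are $n$ different hub parts $B$. Use the wiring of the keys without markers, with $g_v$ a generic product of univariate polynomials on $X_v$. The probes give nonzero multiples of
$$\int W\prod_{v\in B}\eta_vg_v.$$
Replacing $\eta$ by $z\eta$ in the product preserves this form up to scalars. By Lemmas A.3 and A.4, the vectors $\prod_{v\in B}\ell_v\,g_v(\ell)$ therefore have rank at most $d$.

By Step 2, $w_B=\prod_{v\in B}\ell_v$ is nonzero and has degree at most $j$. Also $s=4(j+\log_2n)$. Lemma A.5(a) gives rank at least $5^{-j}2^{3.5j+1}\ge2^{j+1}>d$, a contradiction.

**Conclusion.** Since $s\le40d$ and $d\ge2$, the number of keys is at most
$$d+d(s+d)+d\cdot4d^7\le5d^8\le d^{11}.$$
By Lemma A.1, each class has a cover of cost at most $(s+1)9^{s-1}\le10^s\le d^{133}$. Theorem 4.1 gives $\operatorname{size}(G')\le d^{144}$. $\square$

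### A.3 Proof of Theorem 4.3

The lower bound is again Proposition 2.1. Choose $\delta\le\varepsilon/58$, and let $\beta$ and $\gamma$ be as in Lemma A.5(b). Choose $p$ large enough for that lemma, with $2^L\le p^\delta$ and $\gamma^{-6L}\le p^\delta$. Put $r_0=(2^Lp)^{1/\delta}+1$.

Let $t=\log_pd$. Since $d\ge r_0-1$, we have $t\ge1/\delta$. Consider the iteration $h=\lceil\delta t\rceil\le2\delta t$, which is in range because $d\le Q^{|\Gamma|}$. Then $3t\le s_L\le6t$, and by (3) this iteration is not skipped.

Put $s_0=0$, and add one class of level $L+1$ that contains all scopes. Give each level-$i$ class the *capacity* $n_i=\lfloor\beta^{s_{i-1}}\rfloor$. Place *items* on scopes, allowing several on one scope, until no item can be added without exceeding the capacity of some class. Let $n$ be the number of items. Every scope then lies in a class that is full.

**Step 1: each item gives a probe.** Wire the keys at all levels, using the Gaussian weight of $\Gamma$. Each hub or site of level $i$ is a switch of level $i$. Its element $g_c$ is a generic product of univariate polynomials in the variables $\eta_u$ of a linked set of $s_i$ neighbors. Switches at different levels are regarded as distinct.

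Consider an item on a scope $F$, and let $i(F)=\lfloor\rho(F)/h\rfloor$. Give this item a *private switch* of level $i(F)$. Its element is a generic product on a linked subset of $F$ of size $\rho(F)$, and it is placed in $w$. At levels $i>i(F)$, use the seeds for the key of $F$. At the other levels, use no seeds.

Every switch $c$ of level $i$ has $\rho_c\ge s_i$. Distinct items have distinct sets of switches, each of size at most $J=Ls_L$. By (1), the value of an item with switch set $B$ is a monomial in the markers times $\int W\prod_{c\in B}g_c$.

**Step 2: bounding the number of items.** Group the items by their marker monomial. The values of different groups lie in independent subspaces. Order the switches by decreasing level. We check the hypothesis of Lemma A.5(b) within one group.

Suppose an item has a switch $c$ of level $i$, and a second item agrees with it on all earlier switches. The first item has no private switch above level $i$, so neither does the second. They have the same markers and the same switches above level $i$, and hence the same keys there. Thus they lie in the same class of level $i+1$. That class holds at most $\beta^{s_i}\le\beta^{\rho_c}$ items, as required.

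Replacing $\eta$ by $z\eta$ in every $g_c$ gives another valid wiring. So we may apply Lemmas A.4 and A.5(b) to each group, with one common $z$. The function $x^{1-\delta}$ is subadditive, and Lemma A.3 gives
$$d\ge\gamma^Jn^{1-\delta}.$$
Here $\gamma^J\ge d^{-\delta}$ and $n\le\beta^{s_L}\le d^6$. Hence $n\le d^{1+7\delta}$.

**Step 3: the cover.** The capacity of the top class is at least $d^{3(1-4\delta)}/2$, which exceeds $d^{1+7\delta}$. So the top class is not full. The highest full classes in the forest therefore have levels at most $L$. They partition the scopes, and their capacities sum to $n$.

By Lemma A.1, a level-$i$ class has a cover of cost at most
$$(s_i+1)Q^{s_i}\le p^{(1+4\delta)s_i}\le2n_i\,p^{8\delta s_i+h}\le n_i\,d^{51\delta}.$$
The total cost is at most $n\,d^{51\delta}\le d^{1+58\delta}\le d^{1+\varepsilon}$. Algorithm 1 finds a cover at least as cheap, and Theorem 4.1 completes the proof. $\square$

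### A.4 Proof of Theorem 5.1

Take observed nodes $X_1,\dots,X_k$. For each $i<k$, add a bundle of $k$ hidden roots, each with children $X_i$ and $X_{i+1}$. All states lie in $\mathbb Z_r$.

We bound $d$ using the parametrization by connected sets of Drton & Richardson (2008). The observed distribution is an affine function of the probabilities $P(X_Y=a)$, where $\emptyset\ne Y\subseteq\{1,\dots,k\}$ and $a$ has no zero entry. The maximal intervals of $Y$ have disjoint sets of parents, so each such probability is a product over these intervals. The model is thus contained in a polynomial image of a space with at most $k^2(r-1)^k$ coordinates.

For the size bound, consider a distribution in which a set $Y$ of variables is uniform subject to one linear equation with coefficients $\pm1$, and all other variables are constant. Any DAG over which it factorizes has a family containing $Y$. Indeed, the last member of $Y$ in a topological order is determined by its predecessors, and hence by its parents. But it is independent of every proper subset of the other members.

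Now fix $R$. We exhibit a marginal on $V\setminus R$ of this kind with $|Y|\ge k$. In both cases below, nodes that are not mentioned are constant.

**Case 1: some bundle is wholly retained.** Make its roots independent and uniform, and let one of their children equal their sum.

**Case 2: every bundle has a removed root $H_i$.** Make these roots independent and uniform. Put $X_i=H_i-H_{i-1}$, with $H_0=H_k=0$. Then $(X_1,\dots,X_k)$ is uniform subject to $\sum_iX_i=0$.

In either case, every marginalization of $R$ has a family with at least $k$ nodes. Its size is at least $(r-1)r^{k-1}\ge r^{k-1}$. $\square$
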